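# Lower bound theory for non-Lipschitz regularization over nonpolyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower bound property of $\ell_p$-type regularization states that the nonzero regularized entries of local minimizers stay away from zero. It is well understood for polyhedral constraints. We determine when it holds on a compact convex feasible set, for $0<p<1$ and penalties with positive slope at the origin. The bound is uniform over losses with bounded gradient if and only if a local error bound holds, and this defines a critical exponent $p^*$. For subanalytic data and piecewise analytic penalties, $p^*$ is a positive rational number, and the property holds for every continuously differentiable subanalytic loss **if and only if $p<p^*$ or $p$ is irrational**. For each such loss, only finitely many exponents fail. With $m$ regularization terms, the bound is at least $\exp(-C|p-p_0|^{-m})$ for $p\ne p_0$ near any $p_0\in(0,1]$, and the power $m$ cannot be reduced in general.

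*Key words:* non-Lipschitz optimization; lower bound property; error bound; subanalytic set; transseries

*MSC2020 subject classification:* Primary: 90C26, 90C46; secondary: 32B20, 03C64

---

## 1. Introduction

We study the regularized problem

$$\min_{x\in\mathcal X}\ f(x):=\Theta(x)+\Phi(x),\qquad \Phi(x):=\sum_{i=1}^m\varphi\big(g_i(x)^p\big), \tag{1}$$

where $0<p<1$, $\mathcal X\subset\mathbb R^n$ is compact and convex, and $\Theta:\mathbb R^n\to\mathbb R$ is a continuously differentiable function, called the *loss*. Typical choices of $g_i$ are $|d_i^Tx-\alpha_i|$, $\max\{\alpha_i-d_i^Tx,0\}$ and $\|D_i^Tx\|$. The penalty $\varphi$ may be the soft thresholding, logistic, fraction, hard thresholding, SCAD or MCP function. A set of feasible points has the *lower bound property* if there is $\theta>0$ such that each of its points satisfies

$$\text{either } g_i(x)=0\ \text{ or }\ g_i(x)\ge\theta,\qquad i=1,\dots,m. \tag{2}$$

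For local minimizers, this property allows zero entries to be separated from nonzero ones.

Bounds of this kind were proved for unconstrained problems by Nikolova [13], Chen et al. [7] and Lu [11], and for box constraints by Chen et al. [6]. Liu et al. [10] and Bian and Chen [2] treated polyhedral constraints. The optimality theory in [2] is developed for general closed convex sets, whereas its bound theory is restricted to polyhedra. It is natural to ask whether this restriction is needed, and what replaces it on a curved set.

Some sufficient conditions are available. Chen et al. [5] obtained a bound under an ellipsoidal constraint by exact penalization, in terms of a penalty parameter that may depend on the minimizer. Chen et al. [4] obtained a bound for nonlinear programs under additional assumptions on the objective and the constraints. For semialgebraic problems, a generic linear perturbation leaves finitely many critical points (Drusvyatskiy and Lewis [8]), but this gives no information about a prescribed instance. We know of no earlier characterization.

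The property can fail. For rational $p$, the set $\{x\in[0,1]^2:x_1^p+x_2^p\ge1\}$ is convex and semialgebraic. The global minimizers of $\|x\|_p^p$ over it form an arc ending on the axes, so no $\theta$ exists. For irrational $p$ this set is not subanalytic, and we show that no subanalytic instance can replace it.

Our results distinguish uniform bounds from bounds for a fixed loss. Theorem 1 characterizes uniformity over losses by an error bound, and thereby identifies a critical exponent $p^*$. For subanalytic data, Theorem 2 gives a bound at every irrational $p$, without a constraint qualification or genericity, and controls its decay near exceptional exponents. Theorem 3 shows that every rational $p\ge p^*$ fails for some subanalytic loss. Consequently, among compact convex subanalytic sets, only polytopes have the property at $p=1/2$ for all such losses and all affine entries (Corollary 1). Unlike [2], we require compactness and $p<1$.

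Section 2 treats uniform bounds, and Section 3 treats a fixed loss. Throughout, $\|\cdot\|$ is the Euclidean norm. For $x\in\mathcal X$ and $I\subseteq\{1,\dots,m\}$, we write

$$I(x)=\{i:g_i(x)=0\},\qquad \mathcal X_I=\{z\in\mathcal X:g_i(z)=0,\ i\in I\},$$

$$g_I=\max_{i\in I}g_i,\qquad \Phi_I=\sum_{j\notin I}\varphi(g_j^p).$$

## 2. Uniform bound property

### 2.1. Stationary points and the critical exponent

**Assumption 1.** *The set $\mathcal X$ is nonempty, compact and convex. Each $g_i:\mathbb R^n\to\mathbb R_+$ is convex, and is twice continuously differentiable where it is positive. The function $\varphi:\mathbb R_+\to\mathbb R_+$ is nondecreasing and has a locally Lipschitz derivative on $\mathbb R_+$, with $\varphi(0)=0$ and $\varphi'(0)>0$.*

**Definition 1.** A point $x\in\mathcal X$ is *stationary* for (1) if, with $I=I(x)$,

$$\langle\nabla\Theta(x)+\nabla\Phi_I(x),\,z-x\rangle\ge0,\qquad\forall z\in\mathcal X_I. \tag{3}$$

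Every local minimizer is stationary, since $\mathcal X_I$ is convex and $f=\Theta+\Phi_I$ on it. For $g_i=|d_i^Tx-\alpha_i|$, condition (3) also follows from the directional derivative inequality in [2, Theorem 1].

**Definition 2.** Condition $(E_p)$ holds if, for every $\bar x\in\mathcal X$ with $I=I(\bar x)\neq\emptyset$,

$$\operatorname{dist}(x,\mathcal X_I)=o\big(g_I(x)^p\big)\qquad\text{as }x\to\bar x,\ x\in\mathcal X\setminus\mathcal X_I.$$

The *critical exponent* $p^*$ is the supremum of the $p\in(0,1)$ for which $(E_p)$ holds, or $0$ if there is none.

Thus $(E_p)$ holds for $p<p^*$ and fails for $p>p^*$. The number $p^*$ depends only on $\mathcal X$ and the functions $g_i$.

### 2.2. Characterization

Part (1) of the next theorem combines the first order argument of Chen et al. [7] with an error bound, as in exact penalization (Warga [17]). The other parts show that the error bound is necessary, even for least squares losses.

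**Theorem 1.** *Suppose Assumption 1 holds and $0<p<1$.*

*(1) If $(E_p)$ holds, then for every $K>0$ there is $\theta>0$ such that (2) holds for every loss $\Theta$ and every stationary point $x$ with $\|\nabla\Theta(x)\|\le K$.*

*(2) If $(E_p)$ fails, there are losses $\Theta_k(x)=\rho_k\|x-w^k\|^2$ with $\rho_k>0$ and corresponding global minimizers $x^k\to\bar x$ such that $\nabla\Theta_k(x^k)$ is bounded and $0<g_I(x^k)\to0$, where $I=I(\bar x)$.*

*(3) If $p>p^*$, then in (2) we can take $\rho_k$ constant and $w^k$ convergent.*

*Proof.* (1) Suppose not. After passing to a subsequence, there are stationary points $x^k\to\bar x$, for losses whose gradients at $x^k$ have norm at most $K$, such that $0<g_I(x^k)\to0$ with $I=I(\bar x)$. For large $k$ we have $I(x^k)\subseteq I$, so the projection $z^k$ of $x^k$ onto $\mathcal X_I$ is admissible in (3). Convexity gives

$$\nabla g_i(x^k)^T(z^k-x^k)\le-g_i(x^k),\qquad i\in I\setminus I(x^k).$$

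Moreover, $\nabla\Phi_I$ is bounded near $\bar x$. Hence (3) yields, for some $C$ and all large $k$,

$$0\le(K+C)\operatorname{dist}(x^k,\mathcal X_I)-\tfrac12p\,\varphi'(0)\,g_I(x^k)^p.$$

This contradicts $(E_p)$.

(2) Let $(E_p)$ fail at $\bar x$, and put $I=I(\bar x)$ and $h=\Phi-\Phi_I$. Then $0\le h\le Cg_I^p$ on $\mathcal X$. So there are $z^k\to\bar x$ in $\mathcal X$ such that $r_k:=\operatorname{dist}(z^k,\mathcal X_I)>0$ and $h(z^k)/r_k$ is bounded. Let $y^k$ be the projection of $z^k$ onto $\mathcal X_I$, and let $v^k=(z^k-y^k)/r_k$. Note that $y^k\to\bar x$.

The function $\Phi_I$ is bounded on $\mathcal X$ and has a Lipschitz gradient near $\bar x$. Hence there is $\beta>0$ such that, for large $k$,

$$|\Phi_I(x)-\Phi_I(y^k)-\nabla\Phi_I(y^k)^T(x-y^k)|\le\beta\|x-y^k\|^2,\qquad\forall x\in\mathcal X.$$

For $\rho_k\ge\beta+1$, define

$$\tau_k=\frac{h(z^k)}{r_k}+(\rho_k+\beta+1)r_k,\qquad w^k=y^k+\frac{\nabla\Phi_I(y^k)+\tau_kv^k}{2\rho_k}.$$

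The objective $f_k=\Theta_k+\Phi$ then satisfies, on $\mathcal X$,

$$\Big|f_k(x)-f_k(y^k)-\rho_k\|x-y^k\|^2+\tau_k\langle v^k,x-y^k\rangle-h(x)\Big|\le\beta\|x-y^k\|^2. \tag{4}$$

At $x=z^k$ this gives $f_k(z^k)\le f_k(y^k)-r_k^2$. A global minimizer $x^k$ therefore has $f_k(x^k)<f_k(y^k)$, and (4) implies

$$(\rho_k-\beta)\|x^k-y^k\|^2<\tau_k\langle v^k,x^k-y^k\rangle.$$

Since $\langle v^k,x-y^k\rangle\le0$ for $x\in\mathcal X_I$, we obtain

$$x^k\notin\mathcal X_I,\qquad\|x^k-y^k\|<\frac{\tau_k}{\rho_k-\beta}. \tag{5}$$

Take $\rho_k=\beta+1+r_k^{-1/2}$. Then $\tau_k$ is bounded, and $x^k\to\bar x$ by (5). Also by (5), the gradient

$$\nabla\Theta_k(x^k)=2\rho_k(x^k-y^k)-\nabla\Phi_I(y^k)-\tau_kv^k$$

is bounded.

(3) Choose $\bar x$ and $z^k$ from the failure of $(E_q)$ for some $q\in(p^*,p)$. Then $h(z^k)/r_k\to0$. With $\rho_k=\beta+1$ we get $\tau_k\to0$, and the claim follows from (5) and the formula for $w^k$. ∎

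### 2.3. Values of the critical exponent

**Assumption 2.** *The set $\mathcal X$ and the graphs of the $g_i$ are subanalytic. Every interval $[0,a]$ is a finite union of closed intervals, on each of which $\varphi$ agrees with a function analytic on a neighborhood of that interval.*

All the functions $g_i$ and penalties listed in Section 1 satisfy Assumptions 1 and 2, and so does every nonempty compact convex semialgebraic set. We call a loss *subanalytic* if its graph is subanalytic. This covers semialgebraic and real analytic losses.

We use the o-minimal structures $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$ (van den Dries et al. [14], van den Dries and Miller [16]). Bounded subanalytic sets are definable in both, and $(s,p)\mapsto s^p$ is definable in the second. In either structure, a definable subset of $\mathbb R$ is a finite union of points and intervals.

**Lemma 1.** *Under Assumptions 1 and 2, $p^*$ is a rational number in $(0,1]$, and for $0<p<1$ condition $(E_p)$ holds if and only if $p<p^*$.*

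*Proof.* Consider the pairs $(\bar x,\delta)$ such that $\bar x\in\mathcal X$, $I=I(\bar x)\ne\emptyset$, $\delta>0$, and $g_j>0$ on the closed $\delta$-ball about $\bar x$ for all $j\notin I$. Define

$$F(\bar x,\delta,s)=\max\{\operatorname{dist}(x,\mathcal X_I):x\in\mathcal X,\ \|x-\bar x\|\le\delta,\ g_I(x)\le s\}.$$

This function is definable in $\mathbb R_{\rm an}$. By Miller [12, Proposition 5.2], for each pair it either vanishes for small $s>0$ or is asymptotic to $cs^\gamma$ as $s\downarrow0$, where $c>0$ and only finitely many exponents $\gamma$ occur, all rational. These exponents are positive, because $F\to0$ by compactness. Let $\gamma^*$ be the minimum of these exponents and $1$. Then $(E_p)$ holds for $p<\gamma^*$.

If $\gamma^*<1$, take a pair with exponent $\gamma^*$ and maximizers $x^k$ for a sequence $s_k\downarrow0$. A subsequence converges to some $\hat x\in\mathcal X_I$, and $I(\hat x)=I$ by the choice of $\delta$. Since $\operatorname{dist}(x^k,\mathcal X_I)\ge\frac c2s_k^{\gamma^*}\ge\frac c2g_I(x^k)^{\gamma^*}$ for large $k$, condition $(E_{\gamma^*})$ fails at $\hat x$. ∎

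**Proposition 1.** *Let $\mathcal X=\mathcal X_1\cap\mathcal X_2$ be nonempty and compact, with $\mathcal X_1$ closed and convex and $\mathcal X_2$ polyhedral. Let each $g_i$ be of the form $|d_i^Tx-\alpha_i|$ or $\max\{\alpha_i-d_i^Tx,0\}$.*

*(1) If every nonempty $\mathcal X_I$ meets $\operatorname{int}\mathcal X_1$, then $p^*=1$. This includes all polytopes.*

*(2) If $\mathcal X_1$ is a bounded ellipsoid with nonempty interior, then $p^*\ge1/2$.*

*(3) If $\mathcal X$ is subanalytic and is not a polytope, then $p^*\le1/2$ for $m=1$ and a suitable $g_1=|d^Tx-\alpha|$.*

*Proof.* Let $\mathcal X_I\neq\emptyset$ and $P=\{z\in\mathcal X_2:g_I(z)=0\}$. By Hoffman's bound [9], each $x\in\mathcal X$ has a point $y\in P$ with $\|x-y\|\le Cg_I(x)$.

(1) Suppose that $\mathcal X_1$ contains the closed ball of radius $r$ about $x^0\in P$. Put $\lambda=\|x-y\|/(r+\|x-y\|)$. The point $(1-\lambda)y+\lambda x^0$ lies in $P$ and is a convex combination of $x$ and a point of that ball. So it lies in $\mathcal X_I$, and $\operatorname{dist}(x,\mathcal X_I)=O(g_I(x))$.

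(2) After an affine change of variables, $\mathcal X_1$ is the unit ball. If $P$ meets its interior, the argument for (1) applies. Otherwise any $\bar x\in\mathcal X_I$ has norm one and $\bar x^Tz\ge1$ on $P$. Hence

$$\|x-\bar x\|^2\le2-2\bar x^Tx\le2\bar x^T(y-x)\le2Cg_I(x).$$

(3) We work in the affine hull of $\mathcal X$. By subanalytic stratification, a dense open part of the boundary is a finite union of connected analytic hypersurfaces. If all were flat, the boundary would lie in finitely many supporting hyperplanes, and $\mathcal X$ would be a polytope. So, in suitable coordinates, $\mathcal X$ is locally $\{(z,s):s\ge G(z)\}$, where $G$ is convex and analytic, $G(0)=0$, $\nabla G(0)=0$ and $Q=\nabla^2G(0)\ne0$.

Take $g_1(z,s)=|s|$. By convexity, $\mathcal X_{\{1\}}\subseteq\ker Q\times\{0\}$. For a unit vector $e\perp\ker Q$, the point $(\tau e,G(\tau e))$ has distance at least $\tau$ from $\mathcal X_{\{1\}}$, while $g_1=O(\tau^2)$ there. Thus $(E_{1/2})$ fails. ∎

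## 3. Bound property for a fixed loss

For $p\ge p^*$, no uniform bound exists under Assumptions 1 and 2. We now fix a subanalytic loss and let $\theta(p)$ be the largest $\theta\in[0,1]$ for which (2) holds at all stationary points of (1).

### 3.1. A lemma on transseries

We use the field $\mathbb T$ of logarithmic-exponential series of van den Dries et al. [15]; see also Aschenbrenner et al. [1, Appendix A]. The use of this field to study the asymptotics of definable functions is due to [15].

There is an ordered multiplicative group $\mathfrak M$ of *monomials*. The Hahn field $\mathbb H$ consists of the formal sums $\sum_{\mathfrak m\in\mathfrak M}c_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support. The field $\mathbb T$ is an ordered subfield of $\mathbb H$ containing $\mathbb R$ and $\mathfrak M$, with the following properties.

- **(T1)** $\mathbb T$ is an elementary extension of $\mathbb R_{\rm an,exp}$, so both satisfy the same first order statements with real parameters. An analytic function is evaluated at a real point plus an infinitesimal by summing its Taylor series in $\mathbb H$.
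- **(T2)** For $a\in\mathbb T$, the part $a_+$ supported on monomials greater than $1$ belongs to $\mathbb T$. The exponential maps $\{a\in\mathbb T:a=a_+\}$ onto $\mathfrak M$.

In particular, $\mathfrak M$ is a vector space over $\mathbb Q$, written multiplicatively. We write $a\preceq b$ if $|a|\le C|b|$ for some real $C$. Each $a>0$ has a unique form $c\,\mathfrak d(a)(1+\eta)$, with $c>0$ real, $\mathfrak d(a)\in\mathfrak M$ and $\eta$ infinitesimal. Fix a monomial $t<1$, which is a positive infinitesimal.

**Lemma 2.** *Let $\varphi$ satisfy Assumptions 1 and 2, and let $\vartheta,\gamma_1,\dots,\gamma_r$ be analytic near $[-1,1]^N$. Let $p=p_0+\sigma t<1$, where $p_0\in(0,1]$ is real and $\sigma\in\{-1,0,1\}$. Suppose that $u\in\mathbb T^N$ lies in the open cube, that $a_i:=\gamma_i(u)>0$ for all $i$, and that*

$$\nabla\vartheta(u)+p\sum_{i=1}^r\varphi'(a_i^p)\,a_i^{p-1}\nabla\gamma_i(u)=0. \tag{6}$$

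*Put $\ell_i=|\log a_i|$. For $1\le L\in\mathbb T$, let $J=\{i:\ell_i\preceq L\}$ and let $S$ be its complement. Assume that $S\neq\emptyset$ and that at least one of the conditions $J=\emptyset$, $\sigma=0$, $\log t\preceq L$ holds. Then $p_0$ is rational and*

$$(p-p_0)\min_{i\in S}\ell_i\preceq L.$$

*Proof.* Put $y_i=a_i^p$. All $a_i$ and $y_i$ are bounded by real numbers. For $i\in S$, they are infinitesimal and $\ell_i=-\log a_i$. Choose $i_0\in S$ minimizing $\ell_i$, and set

$$\ell=\ell_{i_0},\qquad\mathfrak a=\mathfrak d(a_{i_0}),\qquad\mathfrak b=\mathfrak d(y_{i_0}),\qquad\mathfrak M_L=\{\mathfrak m\in\mathfrak M:\log\mathfrak m\preceq L\}.$$

It suffices to show that

$$\mathfrak a\mathfrak b^{-q}\in\mathfrak M_L\quad\text{for some }q\in\mathbb Q. \tag{7}$$

Indeed, $\log\mathfrak a+\ell\preceq1$ and $\log\mathfrak b+p\ell\preceq1$, so (7) gives $(1-qp)\ell\preceq L$. Since $\ell/L$ is infinite, $1-qp$ is infinitesimal. Hence $qp_0=1$ and $1-qp=-q(p-p_0)$, which proves the lemma.

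Suppose that (7) fails. As $\mathfrak M_L$ is a $\mathbb Q$-subspace of $\mathfrak M$, there is a group homomorphism $\chi:\mathfrak M\to(\mathbb Q,+)$ with

$$\chi(\mathfrak M_L)=\{0\},\qquad\chi(\mathfrak b)=0,\qquad\chi(\mathfrak a)=1.$$

Define the Euler-type operator $\partial$ on $\mathbb H$ by

$$\partial\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\chi(\mathfrak m)c_{\mathfrak m}\mathfrak m.$$

It is an $\mathbb R$-linear derivation that commutes with infinite sums. It therefore obeys the chain rule for power series in infinitesimals. Multiplying (6) by $\partial u$ and using (T1), we get

$$\partial\big(\vartheta(u)\big)+p\sum_{i=1}^r\varphi'(y_i)\,y_i\,\frac{\partial a_i}{a_i}=0. \tag{8}$$

We first show that the terms with $j\in J$ are derivatives. Let $\mathbb H_L$ be the ring of series supported in $\mathfrak M_L$, on which $\partial$ vanishes. If $J\neq\emptyset$, our hypothesis gives $p\in\mathbb H_L$. Write $a_j=c\,\mathfrak n(1+\eta)$ with $\mathfrak n=\mathfrak d(a_j)\in\mathfrak M_L$.

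By (T2), each monomial $\mathfrak v$ occurring in $\log\mathfrak n$ satisfies $1<\mathfrak v\preceq L$. Since $0<\log\mathfrak v<\mathfrak v$, it belongs to $\mathfrak M_L$. Thus $z:=p\log(c\,\mathfrak n)$ lies in $\mathbb H_L$, and $z\preceq L$. Now $\exp z_+\in\mathfrak M_L$ by (T2), and $\exp(z-z_+)\in\mathbb H_L$ by (T1). Hence $\partial(\exp z)=0$.

We have $y_j=\exp(z)(1+\eta)^p$, where the last factor is a power series in $\eta$ and $p-p_0$. Since $\partial p=0$,

$$\frac{\partial y_j}{y_j}=\frac{p\,\partial\eta}{1+\eta}=p\,\frac{\partial a_j}{a_j}.$$

By Assumption 2, $\varphi(y_j)$ is the Taylor series of one analytic piece of $\varphi$, evaluated at the infinitesimal part of $y_j$. So the $j$th term in (8) equals $\varphi'(y_j)\partial y_j=\partial(\varphi(y_j))$. Therefore

$$\partial\Big(\vartheta(u)+\sum_{j\in J}\varphi(y_j)\Big)=-p\sum_{i\in S}\varphi'(y_i)\,y_i\,\frac{\partial a_i}{a_i}. \tag{9}$$

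We compare the coefficients of $\mathfrak b$ in (9). On the left the coefficient is zero, because $\chi(\mathfrak b)=0$. For $i\in S$,

$$p\,\varphi'(y_i)\frac{\partial a_i}{a_i}=p_0\varphi'(0)\chi(\mathfrak d(a_i))+\text{an infinitesimal},$$

and $\mathfrak d(y_i)\le\mathfrak b$. Only indices with $\mathfrak d(y_i)=\mathfrak b$ contribute on the right, and $i_0$ is one of them. For each such index, $p_0>0$ gives $\ell_i-\ell\preceq1$, so $\mathfrak d(a_i)=\mathfrak a$. The coefficient on the right is thus $-p_0\varphi'(0)$ times a nonempty sum of leading coefficients of positive series. It is negative, which is a contradiction. ∎

### 3.2. Irrational exponents and the size of the bound

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\Theta$ is a subanalytic loss.*

*(1) We have $\theta(p)>0$ for every irrational $p\in(0,1)$. Moreover, $\theta$ vanishes at only finitely many $p\in(0,1)$.*

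*(2) For every $p_0\in(0,1]$ there are $C,\delta>0$ such that*

$$\theta(p)\ge\exp\big(-C|p-p_0|^{-m}\big)\qquad\text{for }p\in(0,1),\ 0<|p-p_0|<\delta. \tag{10}$$

*If $p_0$ is irrational, the right-hand side can be replaced by $|p-p_0|^C$.*

*Proof.* Condition (3) is definable in $\mathbb R_{\rm an,exp}$ jointly in $x$ and $p$. Hence so is the function $\theta$.

We begin by removing the constraints. For each $I$, the set

$$\Gamma_I=\{(x,\Theta(x),g_1(x),\dots,g_m(x)):x\in\mathcal X_I\}$$

is compact and subanalytic. By the uniformization theorem (Bierstone and Milman [3, Theorem 0.1]), it is the image of a compact analytic manifold under an analytic map. So there are finitely many maps $(\pi,\vartheta,\gamma_1,\dots,\gamma_m)$, each analytic near a cube $[-1,1]^N$ and mapping it into $\Gamma_I$, such that the images of the open cubes cover $\Gamma_I$.

Let $x$ be stationary and $I=I(x)$. Write $x=\pi(u)$ with $u$ in one of these open cubes. By (3), the function

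$$u'\mapsto\langle\nabla\Theta(x)+\nabla\Phi_I(x),\,\pi(u')-x\rangle$$

has a minimum at $u$. The chain rule gives (6), with the sum over $i\notin I$ and with $a_i=g_i(x)$. By (T1), the same is true for stationary points in $\mathbb T^n$ and exponents in $\mathbb T$. We may therefore apply Lemma 2 to the nonzero values $g_i(x)$ at any such point, with $p=p_0+\sigma t$. Order their absolute logarithms as $\ell_1\le\dots\le\ell_r$, where $r\le m$.

(1) Let $p_0$ be irrational, $\sigma=0$ and $L=1$. Lemma 2 forces $S=\emptyset$, so no nonzero $g_i(x)$ is infinitesimal. Hence $\theta(p_0)\ge t$ in $\mathbb T$, and $\theta(p_0)>0$ by (T1). The zero set of $\theta$ is definable and contains no interval, so it is finite.

(2) Let $\sigma=\pm1$, with $\sigma=-1$ if $p_0=1$. We claim that $\ell_k\preceq t^{-k}$ for $k=1,\dots,r$. Assume this for the indices below $k$, and take $L=t^{-(k-1)}$. If $\ell_k\preceq L$, there is nothing to prove. Otherwise $J=\{1,\dots,k-1\}$. This set is empty for $k=1$, and $\log t\preceq L$ for $k\ge2$. Lemma 2 gives $t\ell_k\preceq L$, as claimed.

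By (1) and (T1), $\theta(p)>0$. If $\theta(p)<1$, some stationary point has $0<g_i(x)<2\theta(p)$. The claim then gives $-\log\theta(p)\le Ct^{-m}$ for a real $C>0$, and this inequality is trivial if $\theta(p)=1$. The set of real $\epsilon>0$ with

$$p_0+\sigma\epsilon\in(0,1),\qquad\theta(p_0+\sigma\epsilon)\ge\exp(-C\epsilon^{-m})$$

is a finite union of points and intervals, and its extension to $\mathbb T$ contains $t$. It therefore contains an interval $(0,\delta)$. This proves (10).

If $p_0$ is irrational, Lemma 2 with $L=-\log t$ gives $\ell_k\preceq\log t$ for all $k$. The same argument then yields the power bound. ∎

The power $m$ in (10) is attained at every rational $p_0\in(0,1)$, even by global minimizers of a problem with a linear loss.

**Example 1.** Let $q\in(0,1)$ be rational, put $s_0=1$, and consider

$$\min\ \sum_{i=1}^m|x_i|^p-\frac1{2m}\sum_{i=1}^ms_i\quad\text{s.t.}\quad x,s\in[0,1]^m,\ \ s_i\le s_{i-1},\ \ s_i\le x_i^qs_{i-1}^{1-q}\ \ (1\le i\le m).$$

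The feasible set is compact, convex and semialgebraic. Let $p=q+\epsilon<1$ with $\epsilon>0$, and let $(x,s)$ be a global minimizer.

All $s_i$ are positive. Otherwise, take the first $i$ with $s_i=0$. Then $s_j=0$ for $j\ge i$, and $x_j=0$ for $j\ge i$ by minimality. Replacing $(x_i,s_i)$ by $(\tau,\tau^qs_{i-1}^{1-q})$ for small $\tau>0$ preserves feasibility and lowers the objective, because $p>q$. This is a contradiction. It follows that all $x_i$ are positive too.

Setting $(x_j,s_j)=0$ for $j\ge i$ also preserves feasibility, so

$$x_i^p\le\frac1{2m}\sum_{j\ge i}s_j\le\frac{s_i}2\le\frac12x_i^qs_{i-1}^{1-q}.$$

Thus $x_1^\epsilon\le1/2$. For $i\ge2$, the inequality $s_{i-1}\le x_{i-1}^q$ gives $x_i^\epsilon\le x_{i-1}^{q(1-q)}$. Consequently,

$$0<x_m\le\exp\big(-c\,(p-q)^{-m}\big),\qquad c=\big(q(1-q)\big)^{m-1}\log2.$$

**Remark 1.** In Theorem 2(1), a subanalytic loss cannot be replaced by a $C^\infty$ loss. Given $p$, choose an integer $k$ with $r=kp>1$. Let $\mathcal X=\{x\in[0,1]^3:x_2^k\le x_1\}$, $\Phi=|x_1|^p$ and

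$$\Theta=(r-1)\,\omega(x_3)^{r/(r-1)}-r\,x_2\,\omega(x_3),$$

where $\omega(s)=e^{-1/s}$ for $s>0$ and $\omega(s)=0$ otherwise. By Young's inequality, $f\ge0$ on $\mathcal X$. Equality holds on the curve $x_2=\omega(x_3)^{1/(r-1)}$, $x_1=x_2^k$, along which $x_1$ takes arbitrarily small positive values.

Compactness cannot be dropped either. For $\varphi(y)=y/(1+y)$ and every $p$, the whole boundary of $\{x\in\mathbb R^2_+:x_1x_2\ge1\}$ minimizes $\varphi(|x_1|^p)+\varphi(|x_2|^p)$.

### 3.3. Rational exponents and the classification

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $0<p<1$. The following are equivalent.*

*(1) For every subanalytic loss, the stationary points of (1) have the lower bound property.*

*(2) For every subanalytic loss, the local minimizers of (1) have the lower bound property.*

*(3) Either $p<p^*$ or $p$ is irrational.*

*Proof.* Theorems 1 and 2 show that (3) implies (1), and (1) clearly implies (2). Let $p\ge p^*$ be rational. We construct a loss that violates (2).

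By Lemma 1, $(E_p)$ fails. Take $x^k\to\bar x$, $\rho_k$, $w^k$ and $I$ from Theorem 1(2). Put $\xi^k=2\rho_k(w^k-x^k)$ and $\lambda_k=\min\{1,1/\rho_k\}$, and let $K$ bound $\|\xi^k\|$. By the global minimality of $x^k$, the triple $(x^k,\xi^k,\lambda_k)$ belongs to the set $W$ of all $(x,\xi,\lambda)$ with $x\in\mathcal X\setminus\mathcal X_I$, $\|\xi\|\le K$, $0<\lambda\le1$ and

$$\Phi(y)\ge\Phi(x)+\xi^T(y-x)-\|y-x\|^2/\lambda,\qquad\forall y\in\mathcal X. \tag{11}$$

Since $p$ is rational, the bounded set $W$ is definable in $\mathbb R_{\rm an}$. The curve selection lemma gives an arc that is analytic up to its initial point, lies in $W$ except at that point, and has $x$-component starting at $\bar x$.

After a rigid motion, $\bar x=0$ and this $x$-component is tangent to the positive first axis. Using the first coordinate as parameter, we write the arc as

$$x(s)=(s,\zeta(s)),\quad\xi(s),\quad\lambda(s),\qquad0\le s\le s_0.$$

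For small $s_0$, these functions and $\eta(s):=\Phi(x(s))$ are convergent Puiseux series with nonnegative exponents. Since $\zeta(s)=o(s)$, the function $\zeta$ is $C^1$ on $[0,s_0]$. Apply (11) with $y=x(s')$ and let $s'\to s$ from both sides. This gives $\eta'(s)=\xi(s)^Tx'(s)$ for $0<s<s_0$, so $\eta$ is also $C^1$ on $[0,s_0]$. Extend $\zeta$ and $\eta$ affinely to $C^1$ functions on $\mathbb R$.

Let $\nu(s)$ consist of the last $n-1$ components of $\xi(s)$. Let $\kappa$ be a semialgebraic $C^1$ function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define

$$B(s,e)=\kappa(\|e\|/s)\,\kappa(3s/s_0)\,(\nu(s)-\nu(0))^Te\qquad\text{for }0<s<s_0,$$

and $B(s,e)=0$ otherwise. This function vanishes unless $\|e\|\le2s$. As $s\downarrow0$, uniformly in $e$,

$$B=o(s),\qquad\|\nabla B\|=O\big(\|\nu(s)-\nu(0)\|+s\|\nu'(s)\|\big)\to0,$$

by the Puiseux expansion of $\nu$. Hence $B$ is $C^1$ on $\mathbb R^n$. With $e=z-\zeta(s)$, the function

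$$\Theta(s,z)=-\eta(s)-\nu(0)^Te-B(s,e)+\|e\|^{3/2}$$

is therefore a subanalytic loss.

Consider the open set on which $0<s<s_0/3$ and $\|e\|<\min\{s,\lambda(s)^2\}$. There $\Theta=-\eta(s)-\nu(s)^Te+\|e\|^{3/2}$. At its feasible points, (11) gives

$$f(s,z)\ge\|e\|^{3/2}-\|e\|^2/\lambda(s)\ge0,$$

while $f(x(s))=0$. So $x(s)$ is a local minimizer for every $s\in(0,s_0/3)$, and $0<g_I(x(s))\to0$ as $s\downarrow0$. ∎

Combining Theorem 3 with Proposition 1 shows that the polyhedral hypothesis of [2] is necessary at the exponent $1/2$, within the following class.

**Corollary 1.** *Let $\mathcal X$ be a nonempty compact convex subanalytic set. Then $\mathcal X$ is a polytope if and only if the local minimizers of*

$$\min_{x\in\mathcal X}\ \Theta(x)+\sum_{i=1}^m|d_i^Tx-\alpha_i|^{1/2}$$

*have the lower bound property for every subanalytic loss $\Theta$ and all choices of $m$, $d_i$ and $\alpha_i$.*

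By Proposition 1(2) and Theorem 3, this characterization fails for every smaller exponent and for every irrational one.

## 4. Conclusions

On a compact convex set, Theorem 1 shows that a uniform lower bound is equivalent to the error bound $(E_p)$. For subanalytic data, the bound for a fixed loss survives beyond the critical exponent at every irrational $p$ and at all but finitely many rational $p$ (Theorem 2). Every rational $p\ge p^*$ is exceptional for some continuously differentiable subanalytic loss (Theorem 3). Near an exceptional exponent, the order in (10) is optimal by Example 1. Our proofs do not compute the constants in (10) or the exceptional exponents of a given instance.
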